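\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lem}{Lemma}

\begin{document}

\title{Optimal Portfolio Liquidation with a Ladder of Limit Orders and Partial Fills}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guéant, Lehalle and Fernandez-Tapia solved the liquidation problem of a CARA trader who posts one limit order of unit size at a time and is never partially filled. This paper removes that restriction. The trader may spread the inventory over any number of prices. Incoming buy orders have a random integer size, with an arbitrary law, independent of their limit price. For a Brownian reference price and the general intensity shapes of Guéant and Lehalle, we prove that the optimal ladder of orders is unique. It is the running maximum of the roots of scalar equations whose coefficients solve a triangular system of ODEs. For exponential intensities, a positive volatility and a linear terminal cost, the optimal prices are pairwise distinct for all inventories and all times before the horizon if and only if a risk-adjusted residual order size is nonincreasing. In that case the certainty equivalent is concave in the inventory and the quotes follow from an explicit recursion. The condition holds for sizes with a nondecreasing hazard rate and fails for power-law tails.
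\end{abstract}

\section*{Introduction}

Models in the tradition of Almgren and Chriss \cite{AC} tell a trader how fast to sell. A second family of models tells the trader at which price to post passive orders. It relies on the description of liquidity given by Avellaneda and Stoikov \cite{AS}, in which an order placed at a distance $\delta$ from a reference price is executed at a rate $\Lambda(\delta)$. Bayraktar and Ludkovski \cite{BL} treated a risk-neutral trader. Guéant, Lehalle and Fernandez-Tapia \cite{GLFT} treated a CARA trader who bears both price risk and non-execution risk. Their main theorem gives the value function and the optimal quote for $\Lambda(\delta)=Ae^{-k\delta}$. Guéant and Lehalle \cite{GL} extended it to intensities satisfying $\Lambda\Lambda''\le 2\Lambda'^2$. More recently, Yu \cite{Yu} obtained explicit quotes for several criteria with signals and inventory penalties, and Barzykin, Boyce, Neuman and Tuschmann \cite{BBNT} introduced passive market impact.

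In these models the control is a single quote. An actual trader can post several orders at once, and an incoming order may fill part of one of them or sweep through several. The absence of partial fills is acknowledged as an approximation in \cite{GLFT}. It is discussed again in \cite[Section 2.1]{GL}, where partial fills are left aside because of their mathematical difficulty.

Random sizes have been studied in neighboring settings. Bergault and Guéant \cite{BG} consider a dealer who sees the size of a request before quoting, so that each size is priced separately. Pulido, Rosenbaum and Sfendourakis \cite{PRS} allow partial fills for a CARA market maker who chooses volumes at given prices, and they prove concavity in a continuous inventory. Cheridito and Weiss \cite{CW} place orders at several levels by reinforcement learning. In revenue management, the model of Gallego and van Ryzin \cite{GvR} has been extended to multi-unit purchases by Levin, Nediak and Bazhanov \cite{LNB} and by Gallego, Li and Liu \cite{GLL}, for a seller who maximizes expected revenue and prices each batch size.

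Here the trader of \cite{GLFT,GL} chooses a price for every unit in the inventory. We call this list of prices a \emph{ladder}. Two difficulties appear. Cheaper units are always executed first, which imposes an ordering constraint. Moreover, risk aversion couples the prices, because the gain on one unit changes the marginal utility of the next. The Hamiltonian is therefore a constrained non-concave program in many variables.

Our first theorem solves the problem for every law of the order size, assumed independent of the buyer's limit price, under the hypotheses of \cite{GL} on $\Lambda$. When all buy orders have size one, it reduces to \cite[Theorem 1]{GLFT} and \cite[Theorem 3.1]{GL}. Our second theorem concerns exponential intensities and convex terminal costs. It gives a condition on the law of the size under which the ordering constraint can be ignored and the quotes are explicit. For linear terminal costs, this condition is also necessary. The main step is the concavity of the certainty equivalent in the integer inventory, which we obtain by conjugating the optimization of one unit to a translation. To our knowledge both theorems are new. The CARA change of variables and the scheme of the verification argument are those of \cite{GLFT,GL}.

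Section 1 describes the model and Section 2 contains the two theorems. Section 3 treats long horizons, large liquidation costs and geometric sizes. Section 4 gives comparative statics and measures the gain over the strategy of \cite{GLFT}. The proofs are in the appendix.

\section{Setup of the model}

We work on a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t)_{t\ge0},\mathbb P)$ satisfying the usual conditions. A trader holds $q_0\in\mathbb N$ units of a stock. The reference price follows
$$dS_t=\mu\,dt+\sigma\,dW_t,\qquad \sigma\ge0,$$
where $W$ is an $(\mathcal F_t)$-Brownian motion. As in \cite{GL}, the intensity function $\Lambda:\mathbb R\to(0,+\infty)$ satisfies\footnote{In \cite{GL}, $\Lambda$ is assumed strictly decreasing. This gives $\Lambda'<0$, because the last inequality says that $1/\Lambda$ is convex.}
\begin{equation}\label{hyp}
\Lambda\in C^2,\qquad \Lambda'<0,\qquad \Lambda(+\infty)=0,\qquad \Lambda\Lambda''\le2\Lambda'^2 .
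\end{equation}

A buy order arriving at time $t$ has a limit price $S_t+z$ and a size $v$.\footnote{Buyers described by a unit value and a maximal quantity also appear in mechanism design, see \cite{DHP}.} The triples $(t,z,v)$ form an $(\mathcal F_t)$-Poisson random measure, independent of $W$, with intensity $dt\otimes|\Lambda'(z)|dz\otimes\mathbb P(V\in dv)$. Here $V$ is any random variable with values in $\{1,2,\dots\}\cup\{+\infty\}$. We write
$$a_j=\mathbb P(V\ge j),\qquad \bar v=\sup\{j:a_j>0\},\qquad \rho_j=\frac{a_{j+1}}{a_j}\quad\text{when }a_j>0 .$$

A ladder is a vector $\delta_1\le\delta_2\le\cdots$ with entries in $(-\infty,+\infty]$. The $j$-th unit is offered at the price $S_t+\delta_j$. Equal entries form one order for several units, and $\delta_j=+\infty$ means that the unit is not offered. A buy order $(z,v)$ executes the first
$$n=\min\big(v,\ q_{t-},\ \#\{j:\delta_j\le z\}\big)$$
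units, each at its own price. The inventory $q_t$ then decreases by $n$, and the cash $X_t$ increases by $nS_t+\delta_1+\dots+\delta_n$.

With an inventory $q$, only the first $m=m(q)=\min(q,\bar v)$ units can be reached by the next buyer. We therefore identify a ladder with $(\delta_1,\dots,\delta_m)$. The $j$-th unit is executed at the rate $a_j\Lambda(\delta_j)$, and exactly $n$ units are executed at the rate
$$f_n(\delta)=a_n\Lambda(\delta_n)-a_{n+1}\Lambda(\delta_{n+1})\ge0\quad(1\le n<m),\qquad f_m(\delta)=a_m\Lambda(\delta_m).$$

Let $\mathcal A$ be the set of predictable ladder-valued processes that are bounded from below. Given a risk aversion $\gamma>0$ and a terminal cost $L:\mathbb N\to\mathbb R$ with $L(0)=0$, the trader solves
$$\sup_{\delta\in\mathcal A}\ \mathbb E\left[-\exp\left(-\gamma\big(X_T+q_TS_T-L(q_T)\big)\right)\right].$$
The model of \cite{GL} is the case $V\equiv1$. The model of \cite{GLFT} has in addition $\Lambda(\delta)=Ae^{-k\delta}$ and $L(q)=bq$.

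\section{Optimal quotes}

\subsection{Hamilton-Jacobi-Bellman equation}

The equation associated with this problem is
\begin{multline*}
(\mathrm{HJB})\qquad \partial_tu+\mu\partial_su+\tfrac12\sigma^2\partial^2_{ss}u\\
+\sup_{\delta_1\le\dots\le\delta_m}\sum_{n=1}^mf_n(\delta)\big[u(t,x+ns+\delta_1+\dots+\delta_n,q-n,s)-u(t,x,q,s)\big]=0,
\end{multline*}
with $u(T,x,q,s)=-e^{-\gamma(x+qs-L(q))}$ and $u(t,x,0,s)=-e^{-\gamma x}$. Terms with $\delta_n=+\infty$ vanish.

We look for $u=-\exp(-\gamma(x+qs+\theta_q(t)))$. The increment $p_q=\theta_q-\theta_{q-1}$ is the premium at which the trader is indifferent to selling one unit. The reservation premia of the successive units of the ladder form the vector
$$r(t,q)=\big(p_q(t),p_{q-1}(t),\dots,p_{q-m+1}(t)\big).$$
After a summation by parts, the supremum in (HJB) equals $|u|\,H(r(t,q))$, where, for $r\in\mathbb R^m$,
\begin{equation}\label{defH}
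H(r)=\sup_{\delta_1\le\dots\le\delta_m}J(\delta;r),\qquad
J(\delta;r)=\sum_{j=1}^ma_j\Lambda(\delta_j)\,e^{-\gamma\sum_{i<j}(\delta_i-r_i)}\left(1-e^{-\gamma(\delta_j-r_j)}\right).
\end{equation}

We solve this program one unit at a time.\footnote{Dynamic programming over ordered bids is also used for pay-as-bid auctions, see \cite{GG}. The content of Proposition \ref{ladder} is that every step is strictly unimodal, despite risk aversion and the constraint.} Set $R_{m+1}=0$ and, for $j=m,\dots,1$ and $d\in\mathbb R$,
\begin{equation}\label{rec}
B_j(d)=a_j\Lambda(d)\left(1-e^{-\gamma(d-r_j)}\right)+e^{-\gamma(d-r_j)}R_{j+1}(d),\qquad R_j(d)=\sup_{d'\ge d}B_j(d').
\end{equation}

\begin{Proposition}[The optimal ladder for given reservation premia]\label{ladder}
Assume \eqref{hyp} and let $r\in\mathbb R^m$. Each $B_j$ is $C^1$ and has exactly one critical point $d_j(r)$, which is the unique solution of
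\begin{equation}\label{root}
e^{\gamma(d-r_j)}=1+\frac{\gamma\big(a_j\Lambda(d)-R_{j+1}(d)\big)+R_{j+1}'(d)}{a_j|\Lambda'(d)|}.
\end{equation}
One has $R_j(d)=B_j(\max(d,d_j))$ and $H(r)=B_1(d_1)>0$. The supremum in \eqref{defH} is attained at the ladder $\delta_j=\max(d_1,\dots,d_j)$ and nowhere else. The maps $r\mapsto d_j(r)$ are continuous, $H$ is $C^1$, and $\partial_{r_1}H<0$.
\end{Proposition}

Once $d_m,\dots,d_{j+1}$ are known, the function $R_{j+1}$ is explicit. The ladder is thus found by solving $m$ scalar equations.

\begin{Proposition}[A triangular system of ODEs]\label{ode}
Assume \eqref{hyp} and let $C_q=\frac12\gamma\sigma^2q^2-\mu q$. The system
$$(\mathcal S)\qquad \dot\theta_q(t)=C_q-\frac1\gamma H\big(r(t,q)\big)\quad(q\ge1),\qquad\theta_q(T)=-L(q),\qquad\theta_0=0,$$
has a unique solution on $[0,T]$, and $u(t,x,q,s)=-\exp(-\gamma(x+qs+\theta_q(t)))$ solves $(\mathrm{HJB})$.
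\end{Proposition}

\begin{Theorem}[Verification theorem and optimal ladder]\label{main}
Assume \eqref{hyp}. For every law of $V$ and every terminal cost $L$, the function $u$ of Proposition \ref{ode} is the value function. The feedback ladder
$$\delta_j^*(t,q)=\max_{1\le i\le j}d_i\big(r(t,q)\big),\qquad 1\le j\le m(q),$$
is optimal. Every optimal control coincides with $\delta^*(t,q_{t-})$, $dt\otimes d\mathbb P$-almost everywhere on $\{q_{t-}\ge1\}$.
\end{Theorem}

If $V\equiv1$, then $m=1$ and \eqref{root} reads $d=p_q+\frac1\gamma\ln\big(1-\gamma\Lambda(d)/\Lambda'(d)\big)$. This is the quote of \cite{GL}. For exponential intensities it is the quote $p_q+\frac1\gamma\ln(1+\frac\gamma k)$ of \cite{GLFT}.

All the $\delta_j^*$ are finite. Hence posting one unit at a time, which is always admissible, is strictly suboptimal as soon as $q_0\ge2$ and $\mathbb P(V\ge2)>0$.

\subsection{Shape of the ladder for exponential intensities}

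From here to the end of Section 4, $\Lambda(\delta)=Ae^{-k\delta}$ with $A,k>0$. We ask whether the trader should ever place several units at the same price.

Let $\kappa=k/\gamma$ and $\varphi(E)=E^\kappa(1-E)$. For $y\in[0,1]$ and $\xi\in\mathbb R_+^n$, define
$$G(y)=\max_{0\le E\le1}\big(\varphi(E)+Ey\big),\qquad
\Phi(\xi_1,\dots,\xi_n)=\max_{E\in[0,1]^n}\sum_{j=1}^n\xi_jE_1\cdots E_{j-1}\varphi(E_j).$$
The function $\Phi$ is convex, nondecreasing and positively homogeneous, and final zeros do not change it. We have $\Phi(\xi)\le\max_j\xi_j$ and, for a nonincreasing $\xi$ with $\xi_1>0$,
\begin{equation}\label{PhiG}
\Phi(\xi_1,\dots,\xi_n)=\xi_1G\big(\Phi(\xi_2,\dots,\xi_n)/\xi_1\big),
\end{equation}
where $\Phi$ of the empty sequence is $0$. For $j\ge0$ with $a_j>0$, the \emph{risk-adjusted residual size} is the nondecreasing limit
$$\bar y_j=\lim_{n\to\infty}\Phi\left(\frac{a_{j+1}}{a_j},\dots,\frac{a_{j+n}}{a_j}\right)\in[0,1].$$
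It satisfies $\bar y_j=\rho_jG(\bar y_{j+1})$ for $j<\bar v$. The name comes from the bounds
\begin{equation}\label{Phibounds}
G(0)\sum_j\Big(\frac\kappa{\kappa+1}\Big)^{j-1}\xi_j\le\Phi(\xi)\le G(0)\sum_j\xi_j ,
\end{equation}
which hold because $\varphi$ has its maximum $G(0)$ at $\frac\kappa{\kappa+1}$. They show that $\bar y_j/G(0)\to\mathbb E[V-j\mid V\ge j]$ as $\gamma\to0$. Our condition on the sizes is
$$(\mathrm D)\qquad\bar y_j\ge\bar y_{j+1}\quad\text{for all }1\le j<\bar v .$$

As in \cite{GLFT}, we set $w_q=e^{k\theta_q}$, $\alpha=\frac k2\gamma\sigma^2$, $\beta=k\mu$ and $\eta=A(1+\frac\gamma k)^{-(1+\frac k\gamma)}=\kappa AG(0)$.

\begin{Theorem}[Explicit quotes and criterion for distinct prices]\label{shape}
Let $\Lambda(\delta)=Ae^{-k\delta}$.

\emph{(i)} Suppose that $(\mathrm D)$ holds and that $L$ is convex. Then $q\mapsto\theta_q(t)$ is concave for every $t$. With $r=r(t,q)$, define
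\begin{equation}\label{yrec}
y_m=0,\qquad y_j=\rho_j\,e^{-k(r_{j+1}-r_j)}\,G(y_{j+1})\quad(j<m).
\end{equation}
Then
\begin{equation}\label{explicit}
\delta_j^*(t,q)=\frac1k\ln\left(\frac{w_{q-j+1}(t)}{w_{q-j}(t)}\right)+\frac1\gamma\ln\left(\frac1{G'(y_j)}\right),
\end{equation}
and $(\mathcal S)$ reads
$$\dot w_q=(\alpha q^2-\beta q)w_q-\eta\frac{G(y_1)}{G(0)}w_{q-1}.$$
If $\sigma>0$ and $t<T$, then $\delta_1^*(t,q)<\dots<\delta_m^*(t,q)$.

\emph{(ii)} Suppose that $(\mathrm D)$ fails and that $L(q)=bq$. For every large enough $q$, there is $t_q<T$ such that, for each $t\in[t_q,T]$, two of the quotes $\delta_1^*(t,q),\dots,\delta_m^*(t,q)$ are equal.
\end{Theorem}

For $\sigma>0$ and $L(q)=bq$, condition (D) is therefore necessary and sufficient for the optimal prices to be distinct for all $q$ and all $t<T$.

The function $G'$ increases from $(1+\frac\gamma k)^{-1}$ to $1$. In \eqref{explicit}, the last unit thus carries the markup $\frac1\gamma\ln(1+\frac\gamma k)$ of \cite{GLFT}, and every other unit carries a smaller positive markup. Indeed, a buyer who takes an early unit may also take the later ones, and their gains reduce the marginal utility of a higher price.

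Three families of examples illustrate (D).
\begin{itemize}
\item If the hazard rate $1-\rho_j$ is nondecreasing, then $a_{j+i}/a_j$ is nonincreasing in $j$, and (D) holds for all $k$ and $\gamma$. This covers constant, uniform, geometric and shifted Poisson sizes.
\item If $V$ is finite and $\rho_j\to1$, as for power-law tails, then (D) fails. Indeed $\liminf_j\bar y_j$ is at least the $n$-th iterate $G^n(0)$ for every $n$, so $\bar y_j\to1$, whereas $\bar y_i\le\rho_i<1$ for some $i\ge1$.
\item If $V=3$ with probability $\varepsilon>0$ and $V=1$ otherwise, then (D) holds exactly when $\varepsilon\ge G(0)/G(G(0))$. For $k=\gamma$ we have $G(y)=(1+y)^2/4$, and the threshold is $16/25$.
\end{itemize}

\section{Special cases}

We now extend the limiting formulae of \cite{GLFT}. The first two results hold for every law of $V$, whether or not (D) is satisfied.

\subsection{Asymptotic behavior as $T\to+\infty$}

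\begin{Proposition}[Stationary ladders]\label{stat}
For every sequence $c=(c_q)_{q\ge1}$ of positive numbers, there is a unique sequence $(p_q^c)_{q\ge1}$ such that
$$H(p_q^c,\dots,p^c_{q-m+1})=\gamma c_q,\qquad q\ge1.$$
Let $\delta^c(q)$ be the corresponding ladder of Proposition \ref{ladder}. If $\mu<\frac12\gamma\sigma^2$, then for every $L$
$$\lim_{T\to+\infty}p_q(0)=p_q^C,\qquad\lim_{T\to+\infty}\delta^*(0,q)=\delta^C(q).$$
\end{Proposition}

\subsection{Limiting behavior as $b\to+\infty$}

\begin{Proposition}[No volatility and a large liquidation cost]\label{binf}
Let $\sigma=0$, $L(q)=bq$ and $c_q=q/k$. For $t<T$,
$$\lim_{b\to+\infty}\delta_j^*(t,q)=\delta_j^c(q)+\frac1k\ln\left(\frac{e^{\beta(T-t)}-1}\beta\right),$$
where the last fraction is read as $T-t$ if $\beta=0$.
\end{Proposition}

In this limit, the ladder keeps its shape between two executions and slides down as the horizon approaches.

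\subsection{Geometric sizes}

The law $a_j=\rho^{j-1}$ has a direct interpretation. Suppose that market orders have exponentially distributed sizes with parameter $\ell$, as in \cite{San}, and that the other sellers provide a constant depth $D$ per unit of price. The $j$-th unit, posted at $\delta\ge0$, is executed by the orders larger than $D\delta+j$. Their rate is proportional to $\rho^{j-1}e^{-k\delta}$, with $\rho=e^{-\ell}$ and $k=\ell D$.

\begin{Proposition}[Geometric sizes]\label{geo}
Let $a_j=\rho^{j-1}$ with $0<\rho\le1$, and let $L$ be convex. Then
$$\delta_j^*(t,q)=\delta_1^*(t,q-j+1).$$
Suppose that either $c_q=C_q$ with $\mu<\frac12\gamma\sigma^2$, or $c_q=q/k$, and set $c_0=0$. Then $\delta_j^c(q)=\delta_1^c(q-j+1)$ and
$$\delta_1^c(q)=\frac1k\ln\left(\frac{2A}{K_q+\sqrt{K_q^2-4\gamma^2\rho\,c_qc_{q-1}}}\right),\qquad K_q=(k+\gamma)c_q-(k-\gamma)\rho\,c_{q-1}.$$
\end{Proposition}

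The first identity says that an execution causes no jump in the prices of the remaining orders. Setting $\rho=0$ in the closed form gives back the quotes of Propositions 2 and 5 in \cite{GLFT}. Table \ref{tab} evaluates it with the parameters of that paper.

\begin{table}[!h]
\centering
\begin{tabular}{|c||c|c|c|}
\hline
$q$&$\rho=0$&$\rho=0.5$&$\rho=0.9$\\
\hline\hline
1&16.15&16.15&16.15\\
2&11.53&11.85&12.13\\
3&8.82&9.42&10.00\\
4&6.90&7.68&8.49\\
5&5.42&6.32&7.30\\
6&4.20&5.19&6.32\\
\hline
\end{tabular}
\caption{Asymptotic quotes $\delta_1^C(q)$ for $\mu=0$, $\sigma=0.3$, $A=0.1$, $k=0.3$ and $\gamma=0.05$ (prices in ticks, time in seconds). For $\rho>0$, a trader holding $q$ units posts the first $q$ entries of the column simultaneously.}
\label{tab}
\end{table}

\section{Comparative statics}

\noindent\emph{\underline{Influence of the inventory:}}

\begin{Proposition}[Monotonicity of the ladder]\label{mono}
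If $(\mathrm D)$ holds and $L$ is convex, then $\delta_j^*(t,q+1)\le\delta_j^*(t,q)$ for $1\le j\le m(q)$.
\end{Proposition}

\noindent\emph{\underline{Influence of the size distribution:}}\\

For $A'>0$, let $\theta^{A'}$ be the solution of $(\mathcal S)$ for $V\equiv1$ and the intensity $A'e^{-k\delta}$. Then $e^{k\theta^{A'}}$ solves the linear system of \cite{GLFT}. For every law of $V$, $\theta^A$ is the certainty equivalent premium obtained by posting one unit at a time with the quotes of \cite{GLFT}. The gain from using a ladder is therefore $\theta-\theta^A$.

\begin{Proposition}[Gain over a single unit order]\label{gain}
Let $L$ be convex and let $\bar A=A\bar y_0/G(0)$. For every law of $V$, we have $1\le\bar A/A\le\min\big(\mathbb E[V],1/G(0)\big)$ and
$$\theta_q^A(t)\le\theta_q(t)\le\theta_q^{\bar A}(t)\le\theta_q^A(t)+\frac qk\ln\frac{\bar A}A .$$
If moreover $(\mathrm D)$ holds and $\mu<\frac12\gamma\sigma^2$, the upper bound is asymptotically attained:
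$$\lim_{q\to\infty}\lim_{T\to+\infty}\frac{\theta_q(0)-\theta_q^A(0)}q=\frac1k\ln\frac{\bar A}A .$$
\end{Proposition}

In that limit, the ladder is worth as much per unit as raising the arrival rate from $A$ to $\bar A$. Risk aversion keeps $\bar A$ finite even when $\mathbb E[V]=+\infty$.

\section*{Conclusion}

The verification theorems of \cite{GLFT,GL} extend to a trader who posts a whole ladder and may be partially filled. The optimal ladder is unique and is computed from scalar equations. For exponential intensities, a positive volatility and a linear terminal cost, condition (D) decides whether orders for several units at one price are ever needed.

Some limits remain. The system for $w$ is in general no longer linear, although for convex terminal costs its solution lies between those of two linear systems. Theorem \ref{shape} is proved for exponential intensities only. The size of a buy order is assumed independent of its limit price. Finally, the model has no tick size, queue priority or market impact, and we have not tested it on market data.

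\section*{Appendix}

\noindent\textbf{Proof of Proposition \ref{ladder}:}\\

In this proof only, we set $a_{m+1}=0$. Let $\iota=-\Lambda/\Lambda'>0$. By \eqref{hyp}, $\iota'=\Lambda\Lambda''/\Lambda'^2-1\le1$. Define
$$Z_j=a_j-\frac{R_j}\Lambda,\qquad Y_j=a_j-\frac{R_j'}{\Lambda'},\qquad\text{so that}\qquad\iota Z_j'=Z_j-Y_j .$$
We prove by backward induction that $R_j$ is $C^1$, that $Y_j$ is locally Lipschitz and nonincreasing, and that
$$0\le Z_j\le Y_j\le a_j,\qquad\text{with }Z_j>0\text{ if }j\le m.$$
This holds for $j=m+1$, where all these functions vanish.

Assume it for $j+1$. Write $Z=Z_{j+1}$, $Y=Y_{j+1}$, $\pi=a_j-a_{j+1}\ge0$ and $E(d)=e^{-\gamma(d-r_j)}$. Then $\pi+Z>0$, because $\pi=a_m>0$ if $j=m$, and $Z>0$ otherwise. The function $B_j$ is $C^1$, and \eqref{rec} gives
$$\hat Z:=a_j-\frac{B_j}\Lambda=E\,(\pi+Z),\qquad
\hat Y:=a_j-\frac{B_j'}{\Lambda'}=\hat Z-\iota\hat Z'=E\,\big[\pi+Y+\gamma\iota(\pi+Z)\big].$$
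In particular $0<\hat Z\le\hat Y$. The function $\hat Y$ is locally Lipschitz and, almost everywhere,
\begin{align*}
\hat Y'/E&=-\gamma(\pi+Y)-\gamma^2\iota(\pi+Z)+Y'+\gamma\iota'(\pi+Z)+\gamma(Z-Y)\\
&\le-\gamma^2\iota(\pi+Z)+Y'+2\gamma(Z-Y)<0 .
\end{align*}
Hence $\hat Y$ is strictly decreasing.

Since $\pi+Y$ is positive and nonincreasing, $\hat Y(d)\to+\infty$ as $d\to-\infty$. If we had $\hat Y\ge a_j$ everywhere, then $B_j'=\Lambda'(a_j-\hat Y)$ would be nonnegative. This is impossible, because $0<B_j<a_j\Lambda$ on $(r_j,+\infty)$ and $\Lambda(+\infty)=0$. So $\hat Y=a_j$ at a single point $d_j$, with $B_j'>0$ on its left and $B_j'<0$ on its right. The equation $B_j'=0$ is \eqref{root}.

It follows that $R_j(d)=B_j(\max(d,d_j))$ is $C^1$ and that $Y_j=\min(\hat Y,a_j)$. For $d\ge d_j$ we have $Z_j=\hat Z\in(0,Y_j]$. For $d<d_j$ we have $Z_j=a_j-B_j(d_j)/\Lambda\in(\hat Z(d_j),a_j)$ and $Y_j=a_j$. This completes the induction.

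Given a ladder $\delta$, set $J_{m+1}=0$ and
$$J_j=a_j\Lambda(\delta_j)\left(1-e^{-\gamma(\delta_j-r_j)}\right)+e^{-\gamma(\delta_j-r_j)}J_{j+1},$$
so that $J_1=J(\delta;r)$. We use the conventions $\delta_0=-\infty$ and $B_j(+\infty)=R_j(+\infty)=0$. Backward induction gives $J_j\le B_j(\delta_j)\le R_j(\delta_{j-1})$, hence $J_1\le B_1(d_1)$. Equality forces $\delta_1=d_1$ and $J_2=R_2(\delta_1)$. This in turn forces $\delta_2=\max(\delta_1,d_2)$ and $J_3=R_3(\delta_2)$, and so on. Conversely, the ladder so obtained achieves equality.

By backward induction, $\hat Y$ is jointly continuous in $(d,r)$. Being strictly decreasing in $d$, it crosses the level $a_j$ at a point that depends continuously on $r$, and then $R_j$ and $Y_j$ are jointly continuous too. The maximizer of $J(\cdot;r)$ is therefore continuous in $r$. By the envelope theorem, $H$ is $C^1$ and $\partial_{r_1}H=-\gamma(\Lambda(d_1)-H)=-\gamma\Lambda(d_1)Z_1(d_1)<0$.\qed\\

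\noindent\textbf{Proof of Proposition \ref{ode} and Theorem \ref{main}:}\\

In the variable $\tau=T-t$, the system reads
\begin{equation}\label{tau}
\frac{d\theta_q}{d\tau}=-C_q+\frac1\gamma H(\theta_q-\theta_{q-1},p_{q-1},\dots,p_{q-m+1}).
\end{equation}
Once $\theta_0,\dots,\theta_{q-1}$ are known, this is a scalar equation whose right-hand side is locally Lipschitz and nonincreasing in $\theta_q$. Its solution is unique and cannot blow up. Since $\partial_tu+\mu\partial_su+\frac12\sigma^2\partial^2_{ss}u=\gamma(\dot\theta_q-C_q)|u|$, the function $u$ solves (HJB).

We record a consequence of the identity
$$H(r(t,q))=\sup_\delta\sum_{n=1}^mf_n(\delta)\left(1-e^{-\gamma(\delta_1+\dots+\delta_n+\theta_{q-n}-\theta_q)}\right).$$
The right-hand side of \eqref{tau} is nondecreasing in $\theta_0,\dots,\theta_{q-1}$. By induction on $q$ and scalar comparison, a subsolution of \eqref{tau} that lies below a supersolution at $\tau=0$ stays below it, both being zero for $q=0$. We call this the \emph{comparison principle}.

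Now start from $(t,x,q,s)$ and take $\delta\in\mathcal A$ with $\delta_1\ge-K$. Only buy orders with $z\ge-K$ matter. They arrive at the finite rate $\Lambda(-K)$, so the state is defined path by path. Let $U_{t'}=u(t',X_{t'},q_{t'},S_{t'})$. An execution of $n$ units multiplies $U$ by $\exp(-\gamma\sum_{i\le n}(\delta_i-r_i))$, which is bounded by a constant. Moreover,
$$\sup_{t\le t'\le T}|U_{t'}|\le\mathrm{const}\cdot\exp\Big(\gamma q\sup_{t\le t'\le T}|S_{t'}|\Big)\in L^2 .$$
In Itô's formula for $U$, the Brownian integral and the compensated Poisson integral are therefore martingales. Taking expectations,
$$\mathbb E[U_T]=u(t,x,q,s)-\mathbb E\int_t^T|U_{t'-}|\,\Big[H\big(r(t',q_{t'-})\big)-J\big(\delta_{t'};r(t',q_{t'-})\big)\Big]1_{q_{t'-}\ge1}\,dt' .$$
Here $U_T$ is the terminal utility. By Proposition \ref{ladder}, the bracket is nonnegative and vanishes exactly when $\delta_{t'}=\delta^*(t',q_{t'-})$. The functions $\delta_j^*(\cdot,q')$, for $q'\le q$ and $j\le m(q')$, are continuous and hence bounded. So the feedback defines a control in $\mathcal A$, and all the claims follow.\qed\\

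In the rest of the appendix, $\Lambda(\delta)=Ae^{-k\delta}$. The proof of Theorem \ref{shape} uses four lemmas.

\begin{Lem}[The map $G$]\label{LG}
For $y\in[0,1)$, the function $E\mapsto\varphi(E)+Ey$ has a single critical point in $(0,+\infty)$. This point is its unique maximizer on $[0,+\infty)$ and equals $G'(y)$. On $[0,1)$, $G$ is smooth, $y<G(y)<1$, and $G'$ increases strictly from $\frac\kappa{\kappa+1}$ to $1$. The functions $x\mapsto\ln G(e^x)$ and $x\mapsto\ln G'(e^x)$ are nondecreasing and convex on $(-\infty,0)$.
\end{Lem}

\begin{proof}
Let $\vartheta=(\kappa+1)E-\kappa$, so that $-\varphi'(E)=E^{\kappa-1}\vartheta$. This is negative for $0<E<\frac\kappa{\kappa+1}$. Beyond that point it has the positive derivative $\kappa E^{\kappa-2}(1+\vartheta)$, and it equals $1$ at $E=1$. So the equation $y=E^{\kappa-1}\vartheta$ defines a smooth increasing maximizer $E(y)\in[\frac\kappa{\kappa+1},1)$, and $G'(y)=E(y)$. Comparing with $E=1$ gives $G(y)>y$. Also $G(y)<G(1)=1$. Finally, $G(y)=E^\kappa\frac{1+\kappa\vartheta}{\kappa+1}$, whence
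$$\frac{yG'(y)}{G(y)}=\frac{(\kappa+1)\vartheta}{1+\kappa\vartheta},\qquad\frac{yG''(y)}{G'(y)}=\frac\vartheta{\kappa(1+\vartheta)} .$$
Both are nonnegative and increasing in $\vartheta$, hence in $y$.
\end{proof}

We introduce the relaxed Hamiltonian
$$\tilde H(r)=A\,\Phi\big(a_1e^{-kr_1},\dots,a_me^{-kr_m}\big),\qquad r\in\mathbb R^m .$$

\begin{Lem}[Removing the constraint]\label{Lrelax}
Let $r_1\le\dots\le r_m$ and define $y_j$ by \eqref{yrec}. Then $H(r)\le\tilde H(r)=Ae^{-kr_1}G(y_1)$. If $(\mathrm D)$ holds, then $H(r)=\tilde H(r)$, the optimal ladder is $\tilde\delta_j=r_j-\frac1\gamma\ln G'(y_j)$, and $\tilde\delta_j<\tilde\delta_{j+1}$ whenever $r_j<r_{j+1}$.
\end{Lem}

\begin{proof}
Put $\xi_j=a_je^{-kr_j}$ and $E_j=e^{-\gamma(\delta_j-r_j)}\in[0,+\infty)$. Then
\begin{equation}\label{JE}
J(\delta;r)=A\sum_{j=1}^m\xi_jE_1\cdots E_{j-1}\varphi(E_j).
\end{equation}
The $\xi_j$ are nonincreasing, so $y_j\in[0,1)$, and $y_j=\Phi(\xi_{j+1},\dots,\xi_m)/\xi_j$ by \eqref{PhiG}. We maximize \eqref{JE} in $E_m,\dots,E_1$ successively, using Lemma \ref{LG}. This shows that $\tilde\delta$ maximizes $J$ among all vectors, ordered or not, with the value $A\xi_1G(y_1)=\tilde H(r)$.

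It remains to show that $\tilde\delta$ is ordered under (D). Let $h_j=Ae^{-kr_j}y_j$. The condition $\varphi'(E_j)+y_j=0$ can be written
\begin{equation}\label{foc}
e^{\gamma(\tilde\delta_j-r_j)}+\frac\gamma k\,\frac{h_j}{\Lambda(\tilde\delta_j)}=1+\frac\gamma k .
\end{equation}
The left-hand side is strictly increasing in $\tilde\delta_j$ and in $h_j$, and strictly decreasing in $r_j$. Thus $\tilde\delta_j$ is a function of $(r_j,h_j)$, the same for all $j$, which increases strictly with $r_j$ and decreases with $h_j$. Now
$$h_j-h_{j+1}=Ae^{-kr_{j+1}}\big(\rho_jG(y_{j+1})-y_{j+1}\big).$$
The map $y\mapsto\rho_jG(y)-y$ is nonincreasing on $[0,1]$, and $y_{j+1}\le\bar y_{j+1}$ because $r$ is nondecreasing. The last factor is therefore at least $\rho_jG(\bar y_{j+1})-\bar y_{j+1}=\bar y_j-\bar y_{j+1}\ge0$. So $h_j\ge h_{j+1}$, which concludes the proof.
\end{proof}

The next lemma solves Abel's functional equation for $G$. Building convex solutions of this equation from the derivatives of the iterates is classical, see \cite{KCG}. What we need in addition is the last property in the statement.

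\begin{Lem}[Conjugation to a translation]\label{LAbel}
There is an increasing convex bijection $\Psi:[0,1)\to[0,+\infty)$ such that $\Psi\circ G=\Psi+1$ and such that $\zeta\mapsto\Psi(\chi\Psi^{-1}(\zeta))$ is concave for every $\chi\in(0,1]$.
\end{Lem}

\begin{proof}
Let $G^n$ be the $n$-th iterate of $G$. By Lemma \ref{LG}, $G^n(0)$ increases to $1$. Set
$$\psi_n(y)=\prod_{i=0}^{n-1}\frac{G'(G^i(y))}{G'(G^i(0))}\ge1 .$$
Compositions of nondecreasing convex functions are nondecreasing and convex. By Lemma \ref{LG}, $x\mapsto\ln\psi_n(e^x)$ therefore has these two properties.

The sequence $\psi_n(y)$ is nondecreasing in $n$. If $y\le G^l(0)$, then
$$\psi_n(y)\le\prod_{i=0}^{n-1}\frac{G'(G^{i+l}(0))}{G'(G^i(0))}=\prod_{i=0}^{l-1}\frac{G'(G^{n+i}(0))}{G'(G^i(0))}\le G'(0)^{-l}.$$
So $\psi=\lim_n\psi_n$ is finite and nondecreasing on $[0,1)$, and $x\mapsto\ln\psi(e^x)$ is convex. In particular $\psi$ is continuous on $(0,1)$. Letting $n\to\infty$ in $\psi_n(G(y))G'(y)=\psi_{n+1}(y)G'(G^n(0))$ gives $\psi(G(y))G'(y)=\psi(y)$.

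Define $\Psi(y)=\int_0^y\psi\big/\int_0^{G(0)}\psi$. This function is increasing and convex, and a change of variables gives $\Psi\circ G=\Psi+1$. It is onto because $\Psi(G^n(0))=n$. At $\zeta=\Psi(y)>0$, the derivative of $\Psi(\chi\Psi^{-1}(\zeta))$ is $\chi\psi(\chi y)/\psi(y)$. It is nonincreasing in $y$, by the convexity of $\ln\psi(e^x)$.
\end{proof}

\begin{Lem}[Shift inequality]\label{Lshift}
If $a_1\ge\dots\ge a_n\ge0$ and $\omega_0=\omega_1\ge\omega_2\ge\dots\ge\omega_{n+1}\ge0$, then
$$\Phi\big((a_j\omega_{j-1})_{1\le j\le n}\big)+\Phi\big((a_j\omega_{j+1})_{1\le j\le n}\big)\le2\,\Phi\big((a_j\omega_j)_{1\le j\le n}\big).$$
\end{Lem}

\begin{proof}
By continuity we may assume that all the numbers are positive. Let $\xi_j=a_j\omega_j$, a nonincreasing sequence.

\emph{Step 1: concavity in the multiplicities.} For $\nu\in\{0,1,2,\dots\}^n$, let $M(\nu)$ be the value of $\Phi$ at the sequence made of $\nu_1$ copies of $\xi_1$, then $\nu_2$ copies of $\xi_2$, and so on. By \eqref{PhiG} and Lemma \ref{LAbel}, $M(\nu)=\xi_1\Psi^{-1}(\zeta_1)$, where
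$$\zeta_n=\nu_n,\qquad\zeta_j=\nu_j+\Psi\left(\frac{\xi_{j+1}}{\xi_j}\Psi^{-1}(\zeta_{j+1})\right).$$
These formulae make sense for $\nu\in\mathbb R_+^n$. They involve only sums and nondecreasing concave functions, so they extend $M$ to a concave function.

\emph{Step 2: reduction to extreme ratios.} Let $\chi_j=\omega_{j+1}/\omega_j$ for $1\le j<n$, and let $\chi_0=\chi_n=1$. Then $\xi_{j+1}/\xi_j\le\chi_j\le1$ for $1\le j<n$, and the left-hand side of the lemma is at most
$$\Phi\big((\xi_j/\chi_{j-1})_j\big)+\Phi\big((\xi_j\chi_j)_j\big).$$
Keep $\xi$ fixed. Since $\Phi$ is convex and nondecreasing, this expression is convex in $(\chi_1,\dots,\chi_{n-1})$. It is enough to bound it at the vertices of the box $\prod_{j<n}[\xi_{j+1}/\xi_j,1]$.

At a vertex, $\chi_j=(\xi_{j+1}/\xi_j)^{\varepsilon_j}$ with $\varepsilon_j\in\{0,1\}$. Put $\varepsilon_0=\varepsilon_n=0$. The two sequences become $(\xi_{j-\varepsilon_{j-1}})_j$ and $(\xi_{j+\varepsilon_j})_j$, and their indices are nondecreasing in $j$. The index $i$ occurs $\nu_i^+=1+\varepsilon_i-\varepsilon_{i-1}$ times in the first sequence and $\nu_i^-=1-\varepsilon_i+\varepsilon_{i-1}$ times in the second. By Step 1,
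$$M(\nu^+)+M(\nu^-)\le2M(1,\dots,1)=2\Phi(\xi),$$
which is the claim.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{shape}:}\\

(i) The function $\tilde H$ is locally Lipschitz and nonincreasing in $r_1$. So \eqref{tau}, with $\tilde H$ in place of $H$ and the same data, has a unique global solution $\tilde\theta$. Let $\tilde p_q=\tilde\theta_q-\tilde\theta_{q-1}$. Let $\tilde H_q$ be the value of $\tilde H$ in the equation of index $q$, with $\tilde H_0=0$.

We show by induction on $q\ge1$ that $\Delta=\tilde p_q-\tilde p_{q+1}$ is nonnegative. Assume that $\tilde p_q\le\dots\le\tilde p_1$ at all times. The convexity of $L$ gives $\Delta\ge0$ at $\tau=0$, and
$$\frac{d\Delta}{d\tau}=\gamma\sigma^2+\frac1\gamma\big(2\tilde H_q-\tilde H_{q+1}-\tilde H_{q-1}\big).$$
Apply Lemma \ref{Lshift} with $n=q+1$, $\omega_j=e^{-k\tilde p_{q-j+1}}$ for $1\le j\le q$, $\omega_0=\omega_1$ and $\omega_{q+1}=\omega_{q+2}=0$. It shows that the last bracket is nonnegative when the first argument $\tilde p_{q+1}$ of $\tilde H_{q+1}$ is replaced by $\tilde p_q$. Since $\tilde H$ is locally Lipschitz, there is a constant $K$ such that
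$$\frac{d\Delta}{d\tau}\ge\gamma\sigma^2-K|\Delta|\quad\text{on }[0,T].$$
Hence $\Delta\ge0$, and $\Delta>0$ for $\tau>0$ if $\sigma>0$.

The reservation vectors built from $\tilde\theta$ are thus nondecreasing. By Lemma \ref{Lrelax} and (D), $\tilde H=H$ at these vectors. So $\tilde\theta$ solves $(\mathcal S)$, and $\tilde\theta=\theta$ by uniqueness. Lemma \ref{Lrelax} now gives \eqref{explicit} and the strict ordering. The equation for $w_q$ follows from $H=Ae^{-kp_q}G(y_1)$.

(ii) Fix $1\le j<\bar v$ with $\bar y_j<\bar y_{j+1}$. At $t=T$ all the $r_i$ equal $-b$. So \eqref{yrec} gives $y_i=\Phi(a_{i+1},\dots,a_m)/a_i\in[0,1)$, which tends to $\bar y_i$ as $q\to\infty$. For large $q$ we thus have $y_j<y_{j+1}$, and the vector $\tilde\delta_i=r_i-\frac1\gamma\ln G'(y_i)$ satisfies $\tilde\delta_j>\tilde\delta_{j+1}$. By continuity there is $t_q<T$ such that, on $[t_q,T]$, the recursion \eqref{yrec} stays in $[0,1)$ and this inequality persists.

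Suppose that $\delta^*(t,q)$ is strictly increasing for such a $t$. It is then an interior maximizer, hence a critical point of \eqref{JE}. Solving the first-order conditions for $E_m,\dots,E_1$ with Lemma \ref{LG} gives $\delta^*(t,q)=\tilde\delta$. This contradicts $\tilde\delta_j>\tilde\delta_{j+1}$.\qed\\

\noindent\textbf{Proof of Proposition \ref{stat}:}\\

Fix $r_2,\dots,r_m$. By Proposition \ref{ladder}, $H$ is continuous and strictly decreasing in $r_1$. Offering only one unit gives
\begin{equation}\label{one}
H(r)\ge AG(0)e^{-kr_1},
\end{equation}
so $H\to+\infty$ as $r_1\to-\infty$. With the notation of the proof of Proposition \ref{ladder} for $j=1$,
$$0<H(r)=\Lambda(d_1)\Big(1-e^{\gamma(r_1-d_1)}\big(\pi+Z_2(d_1)\big)\Big).$$
The function $\pi+Z_2$ is positive, nonincreasing and independent of $r_1$. So $d_1\to+\infty$ as $r_1\to+\infty$, and $H\le\Lambda(d_1)\to0$. Thus $r_1\mapsto H(r)$ is a bijection from $\mathbb R$ onto $(0,+\infty)$, which determines $p_1^c,p_2^c,\dots$ successively.

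If $\mu<\frac12\gamma\sigma^2$, then $C_q>0$ for all $q\ge1$. Let $\theta_q^\infty=p_1^C+\dots+p_q^C$, and assume that $\theta_i\to\theta_i^\infty$ as $\tau\to\infty$ for all $i<q$. The right-hand side of \eqref{tau} is decreasing in $\theta_q$. It converges pointwise to a strictly decreasing function that vanishes at $\theta_q^\infty$. Given $\varepsilon>0$, there is therefore $\varepsilon'>0$ such that, for large $\tau$, it is below $-\varepsilon'$ when $\theta_q\ge\theta_q^\infty+\varepsilon$ and above $\varepsilon'$ when $\theta_q\le\theta_q^\infty-\varepsilon$. Hence $\theta_q\to\theta_q^\infty$. The ladders converge because the $d_j$ are continuous.\qed\\

\noindent\textbf{Proof of Proposition \ref{binf}:}\\

Adding a constant $x$ to all the $r_j$ multiplies $H$ by $e^{-kx}$ and shifts the optimal ladder by $x$. Let $g(\tau)=(e^{\beta\tau}-1)/\beta$, so that $g'=1+\beta g$. For $\tau>0$, set
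$$\Theta_q(\tau)=\frac qk\ln g(\tau)+p_1^c+\dots+p_q^c .$$
Then $\Theta$ solves \eqref{tau}, both sides being equal to $\mu q+q/(kg)$.

Fix $Q$ and consider $1\le q\le Q$. Write $\theta^b(\tau)$ for the solution of \eqref{tau} with initial value $-bq$. Since $\Theta_q(0+)=-\infty$, we have $\Theta(\varepsilon)\le\theta^b(0)$ for small $\varepsilon$. The comparison principle, followed by $\varepsilon\to0$, gives $\Theta(\tau)\le\theta^b(\tau)$. Conversely, for a fixed $\varepsilon>0$ and large $b$, we have $\theta^b(0)\le\Theta(\varepsilon)$ and hence $\theta^b(\tau)\le\Theta(\tau+\varepsilon)$. So $\theta^b(\tau)\to\Theta(\tau)$ as $b\to+\infty$, and the ladders converge by continuity.\qed\\

\noindent\textbf{Proof of Proposition \ref{geo}:}\\

Condition (D) holds and $m=q$. Since $\rho_j=\rho$, the number $y_j$ in \eqref{yrec} for the inventory $q$ equals the number $y_1$ for the inventory $q-j+1$. The first identity then follows from \eqref{explicit}.

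In both cases of the statement, $p^c$ is nonincreasing. This follows from Theorem \ref{shape} and from the limits obtained in the last two proofs. Lemma \ref{Lrelax} therefore applies, and gives $\delta_j^c(q)=\delta_1^c(q-j+1)$ in the same way. With its notation, $H=\gamma c_q$ and $h_1=\rho\gamma c_{q-1}$. Let $\lambda=\Lambda(\delta_1^c(q))$. We have $H=\lambda-E_1(\lambda-h_1)$ and, by \eqref{foc}, $1/E_1=1+\frac\gamma k(1-h_1/\lambda)$. Eliminating $E_1$ yields
$$\gamma(\lambda-H)(\lambda-h_1)-k\lambda(H-h_1)=0,\qquad\text{that is,}\qquad\lambda^2-K_q\lambda+\gamma^2\rho\,c_qc_{q-1}=0 .$$
Since $G(y_1)>y_1$, we have $H>h_1$, so this polynomial is negative at $H$. By \eqref{foc} and $E_1<1$, we have $\lambda>h_1$ and hence $\lambda>H$. Thus $\lambda$ is the larger root.\qed\\

\noindent\textbf{Proof of Proposition \ref{mono}:}\\

When $q$ is replaced by $q+1$, no $r_i$ increases, by concavity, and $m$ does not decrease. Therefore $h_j=\frac A{a_j}\Phi(a_{j+1}e^{-kr_{j+1}},\dots,a_me^{-kr_m})$ does not decrease. The claim follows from \eqref{foc}.\qed\\

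\noindent\textbf{Proof of Proposition \ref{gain}:}\\

Since $a_0=a_1=1$, the bounds on $\bar A/A$ follow from \eqref{Phibounds} and $\bar y_0\le1$. By \eqref{one}, $\theta^A$ is a subsolution of \eqref{tau}, so $\theta^A\le\theta$.

By Theorem \ref{shape} applied to $V\equiv1$, the function $\theta^{\bar A}$ is concave in $q$. For a nondecreasing $r$, Lemma \ref{Lrelax} gives
$$H(r)\le\tilde H(r)\le A\bar y_0e^{-kr_1}=\bar AG(0)e^{-kr_1}.$$
So $\theta^{\bar A}$ is a supersolution, and $\theta\le\theta^{\bar A}$. The function $\theta_q^A+\frac qk\ln(\bar A/A)$ solves the same equations as $\theta^{\bar A}$, with terminal values at least as large. This gives the last inequality.

Now assume (D) and $\mu<\frac12\gamma\sigma^2$. The sequence $\omega_q=e^{-kp_q^C}$ is nondecreasing, and Lemma \ref{Lrelax} gives $\gamma C_q=A\Phi(a_1\omega_q,a_2\omega_{q-1},\dots,a_q\omega_1)$. For every $n\ge1$,
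$$\gamma C_q\le A\bar y_0\,\omega_q,\qquad\gamma C_{q+n-1}\ge A\,\Phi(a_1,\dots,a_n)\,\omega_q .$$
Since $C_{q+n-1}/C_q\to1$, letting $q\to\infty$ and then $n\to\infty$ shows that $A\bar y_0\omega_q/(\gamma C_q)\to1$. For $V\equiv1$, the stationary premium is $\frac1k\ln\frac{AG(0)}{\gamma C_q}$. The difference between the two stationary premia therefore tends to $\frac1k\ln\frac{\bar y_0}{G(0)}$. Proposition \ref{stat} and Cesàro averaging conclude the proof.\qed

\end{document}
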